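\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the global convergence of\\ Negative Correlation Extreme Learning Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative Correlation Extreme Learning Machine (NCELM) trains an ensemble by refitting each base learner, again and again, with a penalty on its correlation with the previous ensemble output. Perales-Gonz\'alez stated that this update is a contraction, and so converges globally, when the diversity parameter $\lambda$ is below a bound. His argument passes through the Woodbury identity and a generalized eigenvalue problem.

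This paper derives contraction and global convergence from one inequality, obtained by taking two inner products in the normal equations. The original bound on $\lambda$ has to be replaced, because an example satisfies it and does not converge. The corrected condition is explicit: the weights of a class with $N_j$ patterns converge geometrically, for all hidden layers and all starting points, if $\lambda<4C/N_j$, where $C$ is the regularization parameter. The constant $4$ cannot be increased.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An Extreme Learning Machine (ELM) \cite{Huang2012} draws its hidden layer at random and fits the output weights by ridge regression. Since training reduces to a linear system, it is a convenient base learner for ensembles.

Negative Correlation Learning \cite{Liu1999} makes the members of an ensemble differ by adding a penalty to their losses. For the classical penalty, the admissible strength has been studied in \cite{Brown2005,Reeve2018}. Negative Correlation Extreme Learning Machine (NCELM) \cite{Perales2020} uses a different penalty, the squared inner product of the individual and ensemble outputs, with weight $\lambda$. Its training is a nonlinear iteration.

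The closest work to ours, and the only convergence analysis of this iteration that we know, is by Perales-Gonz\'alez \cite{Perales2021}. Its main result is that, under an upper bound on $\lambda$, the update is a contraction and training converges to a unique fixed point. The fixed-point formulation and the use of Banach's theorem below come from that paper. Its argument combines the Woodbury identity, a generalized Rayleigh quotient, Lagrange multipliers and estimates for inverse matrices. It ends with an implicit bound that depends on the two points being compared.

Here both conclusions are proved from a single elementary inequality, with none of those tools. We do not prove them under the bound printed in \cite{Perales2021}, nor for arbitrary $\lambda$ as its discussion claims, because both of those statements are false. Instead we prove them on exactly the range of $\lambda$ in which convergence holds for every choice of hidden layers.

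The ingredients have precedents. Testing the difference of two optimality conditions against the difference of their solutions is the usual stability argument for variational problems \cite{Lions1967}. First reducing to cycles of period two, and then excluding them, follows the pattern of Marcus and Westervelt \cite{Marcus1989} for networks updated in parallel. Our counterexample reduces to the recursion of the hard-core model on the binary tree. Its threshold $4$ is classical \cite{Kelly1985}, and point-dependent metrics are a standard tool in its study (see \cite{Sinclair2013}). No result of these four papers is used in the proofs.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:convergence} contains the whole convergence proof. Section~\ref{sec:discussion} shows that the condition on $\lambda$ is sharp and compares it with \cite{Perales2021}. Section~\ref{sec:conclusions} concludes.

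\section{The NCELM model and its formulation}
\label{sec:model}

\subsection{The base learner}

Consider $N$ training patterns in $J$ classes. The weights of different classes are trained independently, so we fix a class $j$ with $N_j\ge1$ patterns. Let $y\in\R^N$ be its indicator vector, so that $\norm{y}^2=N_j$. A prime denotes transposition, and $\norm{\cdot}$ is the Euclidean norm or the associated operator norm.

Let $H\in\R^{N\times D}$ hold the outputs of $D$ hidden nodes on the training patterns. Given $C>0$, an ELM chooses the vector $\beta\in\R^D$ that minimizes $\norm{\beta}^2+C\norm{H\beta-y}^2$.

\subsection{The ensemble}

NCELM has $S$ base learners, with arbitrary hidden-layer matrices $H_1,\dots,H_S\in\R^{N\times D}$. Let $h>0$ be an upper bound for all the $\norm{H_s}$, let $\lambda>0$, and put $\mu=\lambda/C$. When the current ensemble output is $u\in\R^N$, learner $s$ minimizes
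\begin{equation}
\label{eq:loss}
\norm{\beta}^2+C\norm{H_s\beta-y}^2+\lambda\ip{H_s\beta}{u}^2 .
\end{equation}
This function is a strictly convex quadratic. Its minimizer $\beta_s(u)$ is the unique solution of the normal equation
\begin{equation}
\label{eq:normal}
\Bigl(\frac{I}{C}+H_s'H_s+\mu H_s'uu'H_s\Bigr)\beta_s(u)=H_s'y .
\end{equation}
The next ensemble output is the average
\[
G(u)=\frac1S\sum_{s=1}^S H_s\beta_s(u).
\]

\section{Conditions for global convergence}
\label{sec:convergence}

\subsection{The contraction principle}

A map $T$ from a metric space $(X,d)$ to itself is a \emph{contraction} if, for some $q<1$, it satisfies $d(T(U),T(V))\le q\,d(U,V)$ for all $U,V\in X$.

\begin{theorem}[Banach \cite{Banach1922}]
\label{thm:banach}
A contraction of a non-empty complete metric space has exactly one fixed point, and its iterates converge to that point from every start.
\end{theorem}

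\subsection{NCELM as a fixed-point iteration}

Collect the weights in $B=(B_1,\dots,B_S)\in\R^{DS}$. As in \cite{Perales2021}, define
\[
F_B=\frac1S\sum_{s=1}^S H_sB_s,
\qquad
T(B)=\bigl(\beta_1(F_B),\dots,\beta_S(F_B)\bigr).
\]
Training is the iteration $B_{(r+1)}=T(B_{(r)})$, and the outputs $F_r=F_{B_{(r)}}$ satisfy $F_{r+1}=G(F_r)$. The algorithm starts at $B_{(0)}=0$, but we allow any starting point.

\begin{theorem}
\label{thm:main}
Under either condition below, $T$ has a unique fixed point $B^*$, and $B_{(r)}\to B^*$ for every $B_{(0)}\in\R^{DS}$.
\begin{enumerate}
\item[(a)] $\lambda<2/(h^2N_j)$. In this case $T$ is a contraction of $\R^{DS}$ for the Euclidean distance.
\item[(b)] $\lambda<4C/N_j$. In this case $\norm{B_{(r)}-B^*}=O(\rho^{r/2})$, where $\rho=\frac12\sqrt{\mu N_j}<1$.
\end{enumerate}
\end{theorem}

At the fixed point, every $B_s^*$ is the global minimizer of Eq.~\eqref{eq:loss} for the output $u=F_{B^*}$ of the final ensemble.

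\subsection{Choice of distances}

Weights are compared in the Euclidean norm, $\norm{U-V}^2=\sum_s\norm{U_s-V_s}^2$. This square is the quantity called distance in \cite{Perales2021}. For outputs, Eq.~\eqref{eq:normal} suggests a norm that depends on a point $u\in\R^N$:
\[
\norm{e}_u^2=\norm{e}^2+\mu\ip{u}{e}^2 .
\]

\subsection{Proof of contraction and convergence}

\begin{lemma}
\label{lem:key}
Fix $s$ and $u,v\in\R^N$, and write
\[
z=u-v,\qquad \Delta=\beta_s(u)-\beta_s(v),\qquad e=H_s\Delta,\qquad w=H_s\beta_s(v).
\]
Let $Q(w)=\norm{w}^2\norm{z}^2-\ip{w}{z}^2$, which is a nonnegative quadratic form in $w$. Then $\norm{w}\le\norm{y}$ and
\begin{equation}
\label{eq:key}
\frac2C\norm{\Delta}^2+\norm{e}_u^2+\mu Q(w)\le\mu\ip{w}{y}\norm{z}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take the inner product of Eq.~\eqref{eq:normal} at $v$ with $\beta_s(v)$, and drop the term $\norm{\beta_s(v)}^2/C$:
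\begin{equation}
\label{eq:energy}
\mu\ip{v}{w}^2\le\ip{w}{y}-\norm{w}^2 .
\end{equation}
In particular $\norm{w}\le\norm{y}$. Next, subtract Eq.~\eqref{eq:normal} at $v$ from Eq.~\eqref{eq:normal} at $u$. Since $uu'-vv'=uz'+zv'$,
\[
\Bigl(\frac{I}{C}+H_s'H_s+\mu H_s'uu'H_s\Bigr)\Delta=-\mu H_s'(uz'+zv')w .
\]
Take the inner product with $\Delta$ and use $ab\le\frac12(a^2+b^2)$ twice:
\begin{align*}
\frac1C\norm{\Delta}^2+\norm{e}_u^2
&=-\mu\ip{u}{e}\ip{w}{z}-\mu\ip{v}{w}\ip{z}{e}\\
&\le\tfrac12\bigl(\mu\ip{u}{e}^2+\mu\ip{w}{z}^2\bigr)
+\tfrac12\bigl(\norm{e}^2+\mu^2\ip{v}{w}^2\norm{z}^2\bigr).
\end{align*}
The terms in $e$ on the right add up to $\frac12\norm{e}_u^2$. Move them to the left, multiply by $2$, and bound $\mu\ip{v}{w}^2$ by Eq.~\eqref{eq:energy}. The result is Eq.~\eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Keep only the first term on the left of Eq.~\eqref{eq:key}. As $\ip{w}{y}\le N_j$, for every $\lambda>0$ we get
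\begin{equation}
\label{eq:lipschitz}
\norm{\beta_s(u)-\beta_s(v)}^2\le\tfrac12\lambda N_j\norm{u-v}^2 .
\end{equation}
By convexity of the squared norm, $S\norm{F_U-F_V}^2\le h^2\norm{U-V}^2$. Summing Eq.~\eqref{eq:lipschitz} over $s$, with $u=F_U$ and $v=F_V$, gives
\[
\norm{T(U)-T(V)}^2\le\tfrac12\lambda N_jh^2\norm{U-V}^2 .
\]
The factor is less than $1$, and Theorem~\ref{thm:banach} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
This time drop the first term of Eq.~\eqref{eq:key} and average over $s$. The averages of $e$ and $w$ are $G(u)-G(v)$ and $\bar w=G(v)$. Both $\norm{\cdot}_u^2$ and $Q$ are convex, so
\[
\norm{G(u)-G(v)}_u^2\le\mu\ip{\bar w}{y}\norm{z}^2-\mu Q(\bar w).
\]
Now $\mu\ip{\bar w}{y}\le2\rho\sqrt\mu\,\norm{\bar w}\le\rho(1+\mu\norm{\bar w}^2)$ and $Q(\bar w)\ge\rho\,Q(\bar w)$. The right side is therefore at most $\rho(\norm{z}^2+\mu\ip{\bar w}{z}^2)$, that is,
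\begin{equation}
\label{eq:moving}
\norm{G(u)-G(v)}_u^2\le\rho\,\norm{u-v}_{G(v)}^2 .
\end{equation}

Put $E_r=\norm{F_{r+2}-F_r}_{F_{r+1}}^2$. With $u=F_{r+2}$ and $v=F_r$, Eq.~\eqref{eq:moving} reads $E_{r+1}\le\rho E_r$. Hence $\norm{F_{r+2}-F_r}\le\rho^{r/2}\sqrt{E_0}$, so the even and the odd outputs converge, with error $O(\rho^{r/2})$, to limits $a$ and $b$. The map $G$ is continuous by Eq.~\eqref{eq:lipschitz}, so $G(a)=b$ and $G(b)=a$. Then Eq.~\eqref{eq:moving} gives $\norm{a-b}_a^2\le\rho\norm{a-b}_a^2$, and $a=b$.

If $c$ is any fixed point of $G$, two applications of Eq.~\eqref{eq:moving} give
\[
\norm{a-c}_a^2\le\rho\norm{a-c}_c^2\le\rho^2\norm{a-c}_a^2 ,
\]
so $c=a$. Thus $a$ does not depend on the starting point. The vector $B^*=(\beta_s(a))_s$ is fixed by $T$, because $F_{B^*}=G(a)=a$. By Eq.~\eqref{eq:lipschitz}, $B_{(r+1)}=(\beta_s(F_r))_s$ converges to $B^*$ with error $O(\rho^{r/2})$. Since every orbit does so, $T$ has no other fixed point.
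\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof of Theorem~\ref{thm:main} is complete. This section examines how strong it is.

\subsection{Sharpness of the $\lambda$ condition}
\label{subsec:sharp}

Set
\[
p=\frac{Ch^2}{1+Ch^2}\in(0,1),\qquad \kappa=p^3\mu N_j .
\]

\begin{proposition}
\label{prop:sharp}
Fix $C,\lambda,h,S,D$ and $y$.
\begin{enumerate}
\item[(i)] If $\kappa<4$, the conclusions of Theorem~\ref{thm:main}(b) hold with $\rho=\frac12\sqrt\kappa$. Moreover, $T$ is a contraction for a complete metric on $\R^{DS}$.
\item[(ii)] If $\kappa>4$, there are matrices with $\norm{H_s}=h$ for which training from $B_{(0)}=0$ does not converge.
\end{enumerate}
Consequently, training converges for all hidden-layer matrices if and only if $\lambda\le4C/N_j$.
\end{proposition}

\begin{proof}
(i) Multiplying Eq.~\eqref{eq:normal} by $p$ gives an equation of the same form, with $(I/C,\mu,y)$ replaced by $(R_s,p\mu,py)$. Here $R_s=(1-p)(h^2I-H_s'H_s)$ is positive semidefinite, which is the only property of $I/C$ used to derive Eq.~\eqref{eq:moving}. Eq.~\eqref{eq:lipschitz} holds for every $\lambda$. So the proof of (b) applies, with $\rho=\frac12\sqrt{p\mu}\,\norm{py}=\frac12\sqrt\kappa$.

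The metric comes from a standard construction for converses of Banach's theorem (compare \cite{Meyers1967}). Choose $q$ with $\sqrt\rho<q<1$ and let
\[
d(U,V)=\sum_{r\ge0}q^{-r}\norm{T^r(U)-T^r(V)} .
\]
The sum is finite by the rate just proved, and $d(T(U),T(V))\le q\,d(U,V)$. A $d$-Cauchy sequence $(U^n)$ has a Euclidean limit $U$. Continuity of $T$ and Fatou's lemma give $d(U^n,U)\le\liminf_m d(U^n,U^m)$, which tends to $0$. So $d$ is complete.

(ii) Let every $H_s$ have first column $hy/\norm{y}$ and all other columns zero. Solving Eq.~\eqref{eq:normal} gives
\begin{equation}
\label{eq:example}
G(u)=\frac{p\,y}{1+\mu p\ip{u}{y}^2/N_j}.
\end{equation}
Hence $F_r=x_r\,p\,y$, where $x_0=0$, $x_{r+1}=g(x_r)$ and $g(x)=1/(1+\kappa x^2)$. On $[0,\infty)$ the function $g$ is strictly decreasing and has one fixed point $x^*$. As $\kappa>4$, we have $g(\frac12)<\frac12$, so $x^*<\frac12$ and
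\[
\Bigl|\frac{dg}{dx}(x^*)\Bigr|=2\kappa(x^*)^3=2(1-x^*)>1 .
\]
Since $g$ is injective there and $x_0\ne x^*$, no $x_r$ equals $x^*$. If $(x_r)$ converged, its limit would be $x^*$, and $|x_{r+1}-x^*|/|x_r-x^*|$ would tend to a number greater than $1$. This is impossible, so neither the outputs nor the weights converge.

Finally, $\lambda\le4C/N_j$ gives $\kappa<4$ for every $h$, while $\lambda>4C/N_j$ gives $\kappa>4$ for large $h$.
\end{proof}

\subsection{Comparison with the original $\lambda$ condition}

Section~4.1 of \cite{Perales2021} argues that any $\lambda$ can be used, if necessary after some iterations with a smaller value. Proposition~\ref{prop:sharp}(ii) refutes this. Its proof applies to every $x_0\ge0$ other than $x^*$, so preliminary iterations help only if they land exactly on the repelling fixed point.

The sufficient condition at the end of Section~3.4 of \cite{Perales2021} also fails. It concerns two points $U=(\beta_s(u))_s$ and $V=(\beta_s(v))_s$, computed from earlier outputs $u$ and $v$. In our notation it is
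\begin{equation}
\label{eq:original}
\lambda<\lambda'_{\mathrm{bound}}
=\frac{2\norm{I+CH_s'H_s}}{3\bigl(1+\norm{H_s'uu'H_s}\bigr)}
\sqrt{\frac{1}{\norm{\delta_u}^2}+\frac{\eta}{\norm{\delta_v}^2}},
\qquad \delta_u=G(u)G(u)'-uu' .
\end{equation}
Here $\eta>0$ is a ratio of norms of inverse matrices, and we read $1/0$ as $+\infty$.

Take the matrices in the proof of Proposition~\ref{prop:sharp}(ii), with
\[
y=(1,0)',\qquad h=10,\qquad C=1/400,\qquad \lambda=2 .
\]
Then $p=1/5$ and $\kappa=32/5>4$, so training does not converge. By Eq.~\eqref{eq:example}, the initial output and every output that an update can produce lie on the segment from $0$ to $y/5$. For all $u,v$ on this segment, $\norm{\delta_u}\le1/25$ and $\norm{H_s'uu'H_s}\le4$. Therefore
\[
\lambda'_{\mathrm{bound}}\ge\frac{2\cdot\frac54}{3\cdot5}\cdot25=\frac{25}{6}>\lambda .
\]
So Eq.~\eqref{eq:original} holds, with a uniform margin, for every learner and every pair of attainable outputs. Requiring it for all $u\in\R^N$ instead would leave no admissible $\lambda$: for $v=0$ and $u=ty$, the bound tends to $0$ as $t\to\infty$.

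Two steps in the derivation of Eq.~\eqref{eq:original} are invalid. The expansion of $\norm{a-b}^2$ uses $\norm{a}\norm{b}$ in place of $\ip{a}{b}$, and the inequality $\norm{A^{-1}}\ge1/\norm{A}$ is used in the opposite direction.

\subsection{Application to the published experiment}

The experiment in \cite{Perales2021} uses the dataset \textit{qsar-biodegradation}, whose classes have $699$ and $356$ patterns, with $C=1$ and $\lambda\in\{10^{-6},10^{-5},10^{-4}\}$. Theorem~\ref{thm:main}(b) guarantees convergence for both classes when $\lambda<4/699\approx5.7\cdot10^{-3}$, whatever hidden layers are drawn. It covers all three values, with factors $\sqrt\rho$ of at most $0.12$, $0.21$ and $0.37$ respectively. This is consistent with the faster convergence reported there for smaller $\lambda$.

\section{Conclusions}
\label{sec:conclusions}

The convergence of NCELM follows from one estimate for the normal equations of a single learner. Summed over the learners, it shows that the update is a Euclidean contraction for small $\lambda$. Averaged over them, it gives global convergence up to the optimal threshold $4C/N_j$. That threshold involves only the regularization parameter and the class sizes, so it can be checked before any hidden layer is generated.

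\end{document}
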